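\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\APT}{\mathsf{APT}}
\newcommand{\COST}{\mathsf{COST}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Centre-Free Analysis of Spectral Clustering of Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering can recover a chain of clusters in a directed graph from a single eigenvector of a Hermitian Laplacian. Laenen and Sun proved this by constructing approximate centres for the clusters and examining, case by case, how the output of $k$-means could be wrong. We give a self-contained proof of about one page that never locates the centres chosen by $k$-means. We evaluate the returned partition on the ideal embedding, where a direct calculation bounds the clustering error by the $k$-means cost. The algorithm is unchanged and the guarantee is slightly stronger: a quarter of the original bound for one cluster bounds the sum of the relative errors of all the clusters.
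\end{abstract}

\section{Introduction}

In many directed networks, clusters are distinguished by the direction of the edges between them. In a trade network, for instance, goods move from producers through intermediaries to consumers. Laenen and Sun~\cite{LS20} measure such a chain by its \emph{flow ratio}, and propose the algorithm \texttt{SimpleHerm}, which runs $k$-means on the bottom eigenvector of a Hermitian Laplacian. Their main result~\cite[Theorem~4.4]{LS20} compares the output $A_0,\ldots,A_{k-1}$ with a partition $S_0,\ldots,S_{k-1}$ of maximum flow ratio. It says that, after renumbering the output,
\begin{equation}\label{eq:LS}
\vol(A_j\triangle S_j)\leq \varepsilon\cdot\vol(S_j)\ \text{ for all } j,
\qquad\text{provided that}\qquad
\varepsilon=\frac{48k^3(1+\APT)}{\gamma_k(G)-1}\leq\frac12 .
\end{equation}
Here $\gamma_k(G)>1$ is a spectral gap parameter, and $\APT$ is the approximation ratio of the $k$-means routine. Most of the proof goes into showing that a partition of low $k$-means cost is close to $S_0,\ldots,S_{k-1}$. This step is delicate because the clusters are not assumed to have similar volumes, and each error is measured against the volume of its own cluster.

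\paragraph{Our contribution.}
We replace this step by one calculation. Let $Y$ be the ideal embedding, which sends all of $S_j$ to one point $p_j\in\mathbb{C}$ with $|p_j|^2=1/(k\cdot\vol(S_j))$. The $k$-means cost of a partition with respect to $Y$ is a sum over the pairs of vertices that it puts together. The points $p_j$ lie in different directions, so
\[
|p_j-p_\ell|^2\geq \Omega(k^{-2})\cdot\left(|p_j|^2+|p_\ell|^2\right)\qquad\text{for } j\neq\ell .
\]
Because the right-hand side is \emph{additive}, the resulting lower bound on the cost splits into one term for each $S_j$. That term already carries the normalisation $1/\vol(S_j)$, and it bounds the relative error of $S_j$. Thus we never compare the volumes of two clusters, and we treat the vertices missing from a cluster together with those wrongly added to it. The outcome is Theorem~\ref{thm:main}, which gives
\[
\sum_{j=0}^{k-1}\frac{\vol(A_j\triangle S_j)}{\vol(S_j)}\leq\frac{12k^3(1+\APT)}{\gamma_k(G)}
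\]
whenever the right-hand side is less than $1$. This implies \eqref{eq:LS}. The proofs use only basic linear algebra and elementary inequalities. We do not revisit the running time or the sparsification result of~\cite{LS20}.

\paragraph{Related work.}
The proof in~\cite{LS20} follows Peng, Sun and Zanetti~\cite{PSZ17}. After the spectral estimates, it uses three lemmas on approximate centres (Lemmas~4.1--4.3) and a case analysis over permutations and overlaps (Lemma~B.1). The shortest alternative we know is to adapt Lemma~4.6 of Macgregor and Sun~\cite{MS22}, which is stated for undirected graphs. That route avoids the case analysis. It still introduces approximate centres, separates them in terms of the smaller of two volumes, assigns each $k$-means centre to the nearest one, and compares every misclassified point with these centres. The additive inequality above replaces all four steps. The sum of relative errors as a measure of quality is taken from~\cite{MS22}. Tyler and Zanetti~\cite{TZ25} improve the spectral part of the analysis, and obtain more informative bounds for digraphs with a different cost function.

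Several of our ingredients have appeared before. The embedding $Y$ and the idea of Lemma~\ref{lem:spectral} are from~\cite{LS20}. We shorten its proof, and use the symmetry of the angle between two vectors as in~\cite[Theorem~1]{MS22}. Passing to an ideal embedding by the triangle inequality is standard~\cite{LR15}, as is viewing a partition as a subspace~\cite{Sinop16}. Chen, Han, Ji and Xu~\cite[Section~D.3]{CHJX26} use pairs of points and majority labels to analyse exact, unweighted $k$-means in terms of the smallest cluster size and the smallest separation. They also use the counting step that ends our proof. Finally, our calculation passes through the $\chi^2$ distance between partitions, which Meil\u{a}~\cite{Meila12} relates to the misclassification error. What we add is the combination of the pair formula with additive separation in Lemma~\ref{lem:round}.

\section{Preliminaries}

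Let $G=(V,E,w)$ be a digraph on $n$ vertices. Its adjacency matrix $M$ has entries $M_{u,v}=w(u,v)\geq0$, where $w(u,v)=0$ if $(u,v)\notin E$. The degrees $d_u\triangleq\sum_v (w(u,v)+w(v,u))$ are assumed positive, and form the diagonal matrix $D$. We write $\vol(S)\triangleq\sum_{u\in S}d_u$ and $w(S,T)\triangleq\sum_{u\in S,v\in T}w(u,v)$. All inner products and norms of functions $g,h:V\to\mathbb{C}$ are weighted by degree:
\[
\langle g,h\rangle\triangleq\sum_{u\in V}d_u\, g(u)\overline{h(u)},\qquad \|g\|^2\triangleq\langle g,g\rangle .
\]

Fix $k\geq2$, and set $\varphi\triangleq 2\pi/\lceil 2\pi k\rceil$ and $\omega\triangleq \mathrm{e}^{\mathrm{i}\varphi}$. Since $2\pi k\leq\lceil 2\pi k\rceil\leq 7k$, we have
\begin{equation}\label{eq:phi}
\frac{2\pi}{7k}\leq\varphi\leq\frac1k .
\end{equation}
The normalised Hermitian Laplacian is $\calL_G\triangleq I-D^{-1/2}(\omega M+\overline{\omega}M^{\intercal})D^{-1/2}$, with eigenvalues $\lambda_1\leq\cdots\leq\lambda_n$. The similar matrix $L\triangleq D^{-1/2}\calL_G D^{1/2}$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and
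\begin{equation}\label{eq:form}
\langle Lg,g\rangle=\|g\|^2-2\sum_{u,v}w(u,v)\,\mathrm{Re}\left(\omega\,\overline{g(u)}\,g(v)\right)=\sum_{u,v}w(u,v)\,|g(u)-\omega g(v)|^2 .
\end{equation}
In particular, $\lambda_1\geq0$. Let $f_1$ be an eigenvector of $\calL_G$ for $\lambda_1$ with $f_1^*f_1=1$. The \emph{spectral embedding} $F\triangleq D^{-1/2}f_1$ satisfies $LF=\lambda_1F$ and $\|F\|=1$.

\section{Reading the flow structure from the bottom eigenvector}\label{sec:flow}

The flow ratio of a partition of $V$ into non-empty sets $S_0,\ldots,S_{k-1}$ is
\[
\sum_{j=1}^{k-1}\frac{w(S_j,S_{j-1})}{\vol(S_j)+\vol(S_{j-1})}.
\]
Let $\theta_k(G)$ be its maximum, and fix any partition $\calS=(S_0,\ldots,S_{k-1})$ attaining it. The gap parameter of~\cite{LS20} is
\[
\gamma_k(G)\triangleq\frac{\lambda_2}{1-(4/k)\cdot\theta_k(G)} .
\]
We assume $\lambda_2>0$, as the hypothesis of \eqref{eq:LS} requires. The proof of Lemma~\ref{lem:spectral} shows that the denominator is non-negative. If it vanishes, we read $1/\gamma_k(G)$ as $0$.

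The \emph{ideal embedding} $Y:V\to\mathbb{C}$ is given by
\[
Y(u)\triangleq p_j\triangleq\frac{\omega^j}{\sqrt{k\cdot\vol(S_j)}}\qquad\text{for } u\in S_j,
\]
so that $\|Y\|=1$. Our first lemma says that a large gap forces a small angle between $Y$ and $F$.

\begin{lemma}\label{lem:spectral}
It holds that $1-|\langle Y,F\rangle|^2\leq 1/\gamma_k(G)$.
\end{lemma}

\section{Algorithm}\label{sec:algo}

\subsection{Algorithm Description}

For an embedding $g:V\to\mathbb{C}$ and a partition $\calA=(A_0,\ldots,A_{k-1})$ of $V$, possibly with empty parts, the $k$-means cost is
\[
\COST_g(\calA)\triangleq\min_{c_0,\ldots,c_{k-1}\in\mathbb{C}}\ \sum_{i=0}^{k-1}\sum_{u\in A_i}d_u\,|g(u)-c_i|^2 .
\]
The algorithm \texttt{SimpleHerm} of~\cite{LS20} computes $F$ and passes it to a $k$-means routine. The routine returns a partition $\calA$ for which $\COST_F(\calA)$ is at most $\APT$ times the minimum possible. We use no other property of the routine.

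\subsection{Analysis}

Given a partition $\calA$, we say that $S_j$ \emph{owns} $A_i$ if $\vol(A_i\cap S_j)>\vol(A_i)/2$. Every part has at most one owner. Let $T_j$ be the union of the parts owned by $S_j$. Our key lemma compares $T_j$ with $S_j$. It holds for every partition and does not involve the eigenvector.

\begin{lemma}\label{lem:round}
It holds for any partition $\calA=(A_0,\ldots,A_{k-1})$ of $V$ that
\[
\sum_{j=0}^{k-1}\frac{\vol(T_j\triangle S_j)}{\vol(S_j)}\leq 6k^3\cdot\COST_Y(\calA).
\]
\end{lemma}

By Lemma~\ref{lem:spectral}, a partition that is cheap for $F$ is also cheap for $Y$. Once the sum in Lemma~\ref{lem:round} is below $1$, every $S_j$ must own exactly one part. This gives the theorem.

\begin{theorem}\label{thm:main}
Let $S_0,\ldots,S_{k-1}$ be a partition of maximum flow ratio in a digraph $G$, and let $A_0,\ldots,A_{k-1}$ be the output of \texttt{SimpleHerm}. If $\gamma_k(G)>12k^3(1+\APT)$, then the output can be renumbered so that
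\[
\sum_{j=0}^{k-1}\frac{\vol(A_j\triangle S_j)}{\vol(S_j)}\leq\frac{12k^3(1+\APT)}{\gamma_k(G)} .
\]
In particular, \eqref{eq:LS} holds.
\end{theorem}

\appendix

\section{Omitted details from Section~\ref{sec:flow}}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Expand $Y$ in an orthonormal eigenbasis of $L$ that starts with $F$. Using $\lambda_1\geq0$ and then \eqref{eq:form}, we get
\[
\lambda_2\left(1-|\langle Y,F\rangle|^2\right)\leq\langle LY,Y\rangle
=1-\frac2k\sum_{j,\ell}\frac{w(S_j,S_\ell)\cos\big((\ell+1-j)\varphi\big)}{\sqrt{\vol(S_j)\,\vol(S_\ell)}} .
\]
Every cosine is positive, since $|\ell+1-j|\,\varphi\leq k\varphi\leq1$. Keeping only the terms with $\ell=j-1$ and using $\sqrt{xy}\leq(x+y)/2$, we see that the right-hand side is at most $1-(4/k)\cdot\theta_k(G)$.
\end{proof}

\section{Omitted details from Section~\ref{sec:algo}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
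For $j\neq\ell$, the angle between $p_j$ and $p_\ell$ lies in $[\varphi,1]$. Hence
\begin{equation}\label{eq:add}
|p_j-p_\ell|^2\geq|p_j|^2+|p_\ell|^2-2|p_j||p_\ell|\cos\varphi
\geq(1-\cos\varphi)\left(|p_j|^2+|p_\ell|^2\right)
\geq\frac{|p_j|^2+|p_\ell|^2}{3k^2}.
\end{equation}
The last step uses $1-\cos\varphi=2\sin^2(\varphi/2)\geq 18/(49k^2)$, which follows from \eqref{eq:phi} and $\sin x\geq 3x/\pi$ on $[0,\pi/6]$.

Write $a_i\triangleq\vol(A_i)$ and $m_{ij}\triangleq\vol(A_i\cap S_j)$, where $i$ ranges over the non-empty parts. We apply the pair formula for a weighted variance, then \eqref{eq:add}, and then $xy/(x+y)\geq\min\{x,y\}/2$:
\begin{align*}
\COST_Y(\calA)
&=\sum_i\frac{1}{a_i}\sum_{j<\ell}m_{ij}\,m_{i\ell}\,|p_j-p_\ell|^2\\
&\geq\frac{1}{3k^2}\sum_j|p_j|^2\sum_i\frac{m_{ij}(a_i-m_{ij})}{a_i}\\
&\geq\frac{1}{6k^3}\sum_j\frac{1}{\vol(S_j)}\sum_i\min\{m_{ij},\,a_i-m_{ij}\}.
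\end{align*}
The last inner sum equals $\vol(T_j\triangle S_j)$, because $A_i$ contributes $a_i-m_{ij}$ to this volume if $m_{ij}>a_i/2$, and $m_{ij}$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha\triangleq\langle Y,F\rangle$ and $\delta\triangleq\sqrt{1-|\alpha|^2}$. As $Y$ and $F$ are unit vectors,
\[
\|Y-\alpha F\|=\|F-\overline{\alpha}Y\|=\delta .
\]
The function $\overline{\alpha}Y$ is constant on every $S_j$. Therefore $\COST_F(\calS)\leq\delta^2$, and the output $\calA$ satisfies $\COST_F(\calA)\leq\APT\cdot\delta^2$. Now $\sqrt{\COST_g(\calA)}$ is the distance from $g$ to the linear subspace of functions that are constant on every $A_i$, so
\[
\sqrt{\COST_Y(\calA)}\leq\|Y-\alpha F\|+|\alpha|\sqrt{\COST_F(\calA)}\leq\left(1+\sqrt{\APT}\right)\delta .
\]
Together with Lemmas~\ref{lem:round} and~\ref{lem:spectral}, this gives
\[
\sum_{j=0}^{k-1}\frac{\vol(T_j\triangle S_j)}{\vol(S_j)}
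\leq6k^3\left(1+\sqrt{\APT}\right)^2\delta^2
\leq\frac{12k^3(1+\APT)}{\gamma_k(G)}<1 .
\]
An empty $T_j$ would contribute $1$ to the sum, so each of the $k$ sets $S_j$ owns a part. There are $k$ parts and none has two owners, so each $S_j$ owns exactly one. Renumbering that part as $A_j$ gives $T_j=A_j$, which proves the bound.

Finally, under the hypothesis of \eqref{eq:LS} we have $12k^3(1+\APT)/\gamma_k(G)\leq\varepsilon/4<1$. The bound therefore applies, and every term of the sum is at most $\varepsilon/4$.
\end{proof}

\end{document}
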